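\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{D_{KL}}
\newcommand{\one}{\mathbf{1}}

\title{Federated PAC-Bayesian Certificates\\ at the Pooled-Sample Rate on Non-IID Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It has been claimed that $K$ non-IID clients with $n$ examples each obey a PAC-Bayesian bound of order $\sqrt{\overline{KL}/(Kn)}$, where $\overline{KL}$ is the average of their local divergences. That inequality is false. We prove that its rate is nevertheless attainable, up to logarithms, once a locally computed correction is added to the empirical risk. The result holds for arbitrary client distributions and priors, any bounded loss, and any penalized empirical risk minimizer, including Gibbs and Gaussian variational posteriors. Each client leaves only $\sqrt n$ examples out of training. The main tool is a trace inequality for exponentially tilted cross-validation, which lets $m$ reserved examples do the work of up to $m^2$ test examples. Lower bounds against all estimators show that the rate and the size of the reserve are optimal up to logarithms for the rules we cover.
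\end{abstract}

\section{Introduction}

In personalized \textit{federated learning} (FL), $K$ clients hold $n$ examples each, drawn from unrelated distributions, and each client ends up with its own model. The operator needs to know the average risk of these models. Applying PAC-Bayesian theory~\cite{mcallester} client by client locates this risk to within about $\sqrt{\overline{KL}/n}$, however many clients there are.

Zhao, Liu, Ding and Zhang~\cite{zhao} state a much stronger bound, of order $\sqrt{\overline{KL}/(Kn)}$. It charges the complexity of one average client to the data of the whole federation. Unfortunately, it cannot hold as stated. Give each client fair random labels and a uniform prior on the two constant classifiers, and let it choose the one with fewer training errors. Then $\overline{KL}=\log2$, while the average generalization gap converges, as $K\to\infty$, to $\E|\mathrm{Bin}(n,\frac12)/n-\frac12|\ge(8n)^{-1/2}$. The change of measure in their proof costs the sum of the local divergences, not their weighted average.

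The obstruction is that overfitting is a bias, and averaging over clients does not remove a bias. This leaves open whether some other certificate achieves the proposed rate. We show that one does.

\textbf{Related works.}
Multi-task PAC-Bayesian bounds centered at the training error~\cite{pentina,amit} contain a within-task term that does not vanish as $K$ grows. The gains in $K$ proved in~\cite{barnes,sefidgaran,wang} concern a single aggregated model. A test set of $m$ examples per client gives accuracy $(Km)^{-1/2}$, so it reaches the proposed rate only when $m\approx n/\overline{KL}$. Ordinary cross-validation also falls short. For empirical risk minimizers its worst-case mean squared error with folds of size $m$ is $\Omega((nm)^{-1/2})$~\cite{nachum}, which is $n^{-3/4}$ rather than $n^{-1}$ at $m=\sqrt n$.

The closest results debias many small decision problems at once. Gupta and Kallus~\cite{guptakallus} use leave-one-out estimates under Poisson sample sizes. Gupta, Huang and Rusmevichientong~\cite{gupta} obtain error about $K^{-1/3}$ for weakly coupled linear problems with Gaussian observations of known variance. Chen et al.~\cite{assure} reach nearly $K^{-1/2}$ for thresholding one Gaussian observation per unit, using an estimator with exponentially small bias. We follow the same principle of nearly unbiased estimation. The difficulty here is to keep the variance of order $\overline{KL}/n$ with no model for the data and no restriction on the hypothesis class.

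\textbf{Our contributions.}
\textbf{First}, we construct a certificate that reserves $m\le\sqrt n$ examples per client and has error
\begin{equation}\label{eq:rate}
\frac1{\sqrt K}\Big(\sqrt{\overline{KL}/n}+\frac1m\Big)
\end{equation}
up to logarithms (Theorem~\ref{thm:main}). It is two-sided, depends on the observed divergences, and allows unequal sample sizes. The reserve needed for the rate of~\cite{zhao} drops from $n/\overline{KL}$ to its square root. \textbf{Additionally}, we show how to compute the certificate from polylogarithmically many local optimizations when minimizers are unique, and how to use it to learn the priors. \textbf{Finally}, we prove that no estimator can avoid either term of~\eqref{eq:rate} (Theorems~\ref{thm:kl} and~\ref{thm:reserve}). These are results about rates: the constants are not optimized, and we report no experiments.

\section{Problem Setting}

Client $k$ holds $n_k\ge2$ IID examples from an unknown distribution $D_k$ on $\mathcal Z$. The samples of different clients are independent, and no relation among the $D_k$ is assumed. Put $N=\sum_kn_k$ and $p(k)=n_k/N$, the weights used in the experiments of~\cite{zhao}. The loss is $\ell:\mathcal H\times\mathcal Z\to[0,1]$, and $\ell(Q,z)=\E_{h\sim Q}\ell(h,z)$ for a distribution $Q$ on $\mathcal H$. Each client has a data-independent prior $P_k$. All maps are assumed measurable, and $C,c$ denote positive universal constants that may change from line to line.

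Client $k$ reserves its last $m_k$ examples and applies a fixed learning rule to the first $\nu_k=n_k-m_k$, obtaining a posterior $Q_k$. Until Section~\ref{sec:lower} we take $1\le m_k\le\sqrt{n_k}$, so that $\nu_k\ge n_k/2$. The \textit{population risk} and the \textit{empirical risk} are
\[
L=\sum_{k=1}^Kp(k)\,\E_{z\sim D_k}\ell(Q_k,z),\qquad
\hat L=\sum_{k=1}^K\frac{p(k)}{\nu_k}\sum_{i=1}^{\nu_k}\ell(Q_k,z_{k,i}).
\]

We call a rule a \textit{$J$-minimizer} if there are data-independent penalties $\rho_1,\dots,\rho_J$, with values in $[0,\infty]$ and not identically infinite, such that on every input the output is within $1$ of the infimum of
\begin{equation}\label{eq:obj}
Q\longmapsto\sum_{i=1}^{\nu}\ell(Q,z_i)+\rho_j(Q)
\end{equation}
for at least one $j$. The index $j$ and the tie-breaking may depend on the training sample in any way, and no convexity is required. For a fixed prior, minimizing the local objective of~\cite{zhao} is the case $J=1$ with $\rho_1$ proportional to $\KL(Q\|P_k)$. Setting $\rho_1=\infty$ outside a family of distributions covers Gaussian variational posteriors and deterministic empirical risk minimization.

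\section{Main theorem}

We first define the correction for one client, omitting the index $k$. For $V\subset\{1,\dots,n\}$ with $|V|=m$, let $Q^V$ be the output of the rule on $(z_i)_{i\notin V}$. Put $\kappa(Q)=\min\{\KL(Q\|P),n\}$. The \textit{level} $b(Q)$ is the smallest number $2^j$, $j\in\mathbb Z$, such that
\[
b(Q)^2\ge\frac{20(\kappa(Q)+1)}n+\frac1{m^2}.
\]
All levels lie in $[1/m,8]$. For a power of two $b$ in this interval and $0\le s\le1/4$, define the \textit{tilted cross-validation statistic}
\begin{equation}\label{eq:U}
U_b(s)=\sum_{V:\,b(Q^V)=b}w_s(V),\qquad
w_s(V)=\binom nm^{-1}\frac{\prod_{i\in V}e^{-s\ell(Q^V,z_i)}}{\big(\frac1\nu\sum_{i\notin V}e^{-s\ell(Q^V,z_i)}\big)^m}.
\end{equation}

We differentiate this statistic numerically at $s=0$. Let $r=\lceil\frac12\log_2(2K)\rceil$ and $x_i=(1-\cos(i\pi/r))/2$ for $0\le i\le r$. Let $\alpha_i$ be the derivative at $0$ of the $i$th Lagrange polynomial for these nodes. Then
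\begin{equation}\label{eq:cheb}
\sum_i\alpha_iq(x_i)=q'(0)\ \text{ for polynomials $q$ of degree at most $r$},\qquad\sum_i|\alpha_i|=2r^2.
\end{equation}
For the second identity, note that $\alpha_i$ has sign $(-1)^{i+1}$, and apply the first to the Chebyshev polynomial $q(x)=T_r(1-2x)$, for which $q(x_i)=(-1)^i$ and $q'(0)=-2r^2$. Each client uploads its training error, the level of its posterior, and the $O(\log n)$ numbers
\[
\Gamma_b=-4b\sum_{i=0}^r\alpha_i\,U_b\Big(\frac{x_i}{4mb}\Big).
\]
Write $b_k$ for the level of $Q_k$. The server rounds $\max_kp(k)b_k$ up to a power of two $\hat t$ and reports
\[
\tilde L=\hat L+\sum_{k=1}^Kp(k)\sum_{b\le\hat t/p(k)}\Gamma_{k,b}.
\]

\begin{theorem}[Debiased federated PAC-Bayesian bound]\label{thm:main}
Suppose that every client uses a $J$-minimizer. For $\delta\in(0,1)$ put
\[
B_k=\KL(Q_k\|P_k)+\frac{n_k}{m_k^2},\qquad u=J\log\frac{25\log_2N}\delta.
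\]
For all $D_1,\dots,D_K$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|L-\tilde L|\le C\log^2(2K)\left(\sqrt{\frac{u\sum_kp(k)B_k}N}+u\sqrt{\frac{\max_kp(k)B_k}N}\right).
\end{equation}
\end{theorem}

\begin{proof}
Steps 1--3 concern one client.

\textit{Step 1: a trace inequality.} We claim that for every sample
\begin{equation}\label{eq:bounded}
0\le U_b(s)\le17J,
\end{equation}
even though the fractions averaged in~\eqref{eq:U} can be exponentially large in $m$.

Let $a(V,V')=\sum_{i\in V'}\ell(Q^V,z_i)$, and consider the stochastic matrix indexed by $m$-subsets
\[
\Pi(V,V')=\frac{e^{-sa(V,V')}}{Z_V},\qquad Z_V=\sum_{V'}e^{-sa(V,V')}.
\]
Write $d_V=\Pi(V,V)$. Partition the subsets into $J$ classes according to a penalty for which $Q^V$ nearly minimizes~\eqref{eq:obj}. Fix a class $\mathcal V$ with penalty $\rho$, and put $F(Q)=\rho(Q)+\sum_{i=1}^n\ell(Q,z_i)$. For $V,V'\in\mathcal V$,
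\[
F(Q^V)-a(V,V)\le F(Q^{V'})-a(V',V)+1.
\]
Adding the same inequality with $V$ and $V'$ exchanged gives
\[
a(V,V')+a(V',V)\le a(V,V)+a(V',V')+2,
\]
that is, $\Pi(V,V')\Pi(V',V)\ge e^{-2s}d_Vd_{V'}$. By symmetrization and the AM--GM inequality,
\[
\sum_{V\in\mathcal V}d_V\ge\sum_{V,V'\in\mathcal V}d_V\Pi(V,V')
\ge\sum_{V,V'\in\mathcal V}\sqrt{d_Vd_{V'}\Pi(V,V')\Pi(V',V)}
\ge e^{-s}\Big(\sum_{V\in\mathcal V}d_V\Big)^2.
\]
Each class therefore contributes at most $e^s$ to the trace, and
\begin{equation}\label{eq:trace}
\operatorname{tr}\Pi\le Je^s.
\end{equation}

Now fix $V$ and put $y_i=e^{-s\ell(Q^V,z_i)}$ and $Y=\sum_{i\notin V}y_i\ge ne^{-1/4}/2$. Since $m!\binom nm\ge\nu^m$ and $m^2\le n$,
\begin{equation}\label{eq:weight}
w_s(V)\le\Big(1+\frac mY\Big)^m\,\frac{m!\prod_{i\in V}y_i}{(Y+m)^m}
\le\exp(2e^{1/4})\,\frac{m!\prod_{i\in V}y_i}{(Y+m)^m}.
\end{equation}
The last fraction is at most $d_V$, because $Z_V\le(\sum_{i=1}^ny_i)^m/m!\le(Y+m)^m/m!$. As $\exp(\frac14+2e^{1/4})<17$, inequality~\eqref{eq:trace} proves~\eqref{eq:bounded}.

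\textit{Step 2: all moments of the loss generalize.} Let $Q$ be the deployed posterior, with $\kappa=\kappa(Q)$ and $b_*=b(Q)$. Write $\hat\E$ for the average over its $\nu$ training examples, and put
\[
G_j=(\E_D-\hat\E)\,\ell(Q,z)^j,\qquad G=G_1,\qquad W=\sum_{j\ge1}\frac{|G_j|}{j!}.
\]
We show that there is a random variable $\xi\ge0$ with
\begin{equation}\label{eq:W}
nW^2\le10(\kappa+\xi),\qquad\E e^\xi\le3.
\end{equation}
We use product posteriors, as in~\cite{lacasse} for $j=2$. Let $\Delta_j(h_1,\dots,h_j)=(\E_D-\hat\E)\prod_{i\le j}\ell(h_i,z)$ and $\xi_j=\log\E_{P^{\otimes j}}e^{\nu\Delta_j^2}$. For fixed arguments, $\Delta_j$ is sub-Gaussian with variance proxy $1/(4\nu)$ by Hoeffding's lemma. Hence $\E e^{\xi_j}\le\sqrt2$. Jensen's inequality and the Donsker--Varadhan formula give
\[
\nu G_j^2\le\E_{Q^{\otimes j}}[\nu\Delta_j^2]\le j\KL(Q\|P)+\xi_j.
\]
Set $\xi=(e-1)^{-1}\sum_j\xi_j/j!$, so that $\E e^\xi\le\sqrt2$ by convexity. By Cauchy--Schwarz, $\nu W^2\le e(e-1)\KL(Q\|P)+(e-1)^2\xi$. Together with $\nu\ge n/2$ and $W\le e-1$, this proves~\eqref{eq:W}.

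On the event $\mathcal E=\{W>b_*\}$ we have $20(\kappa+1)\le nb_*^2<10(\kappa+\xi)$, so $\kappa\le\xi$. Consequently,
\begin{equation}\label{eq:bad}
b_*\le W\le\sqrt{20\xi/n}\quad\text{and}\quad W/b_*\le\sqrt\xi\qquad\text{on }\mathcal E.
\end{equation}
Fix a deterministic cap $\bar b>0$, and put $v=\E[b_*^2\one\{b_*\le\bar b\}]+1/n$ and $\Lambda=\exp(3W/(2b_*))$. Using $\Lambda\le e^{3/2}$ off $\mathcal E$ and~\eqref{eq:bad} on it, we obtain for $l=1,2$
\begin{equation}\label{eq:moments}
\E\big[b_*^l\Lambda\one\{b_*\le\bar b\}\big]\le e^{3/2}v^{l/2}+\E\big[(20\xi/n)^{l/2}e^{3\sqrt\xi/2}\big]\le Cv^{l/2}.
\end{equation}

\textit{Step 3: range, variance and bias.} Let $\Gamma=\sum_{b\le\bar b}\Gamma_b$. We claim that
\begin{equation}\label{eq:three}
|\Gamma|\le CJr^2\bar b,\qquad\E\Gamma^2\le CJr^4v,\qquad
\big|\E\Gamma-\E[G\one\{b_*\le\bar b\}]\big|\le Cr^22^{-r}\sqrt v.
\end{equation}
Put $M(s)=\E_De^{-s\ell(Q,z)}$, $\hat M(s)=\hat\E e^{-s\ell(Q,z)}$, and
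\[
\varphi(x)=\big(M(s)/\hat M(s)\big)^m\quad\text{at }s=x/(4mb_*).
\]
All splits $V$ have the same law, and the examples in $V$ are independent of the others. Thus, for $x\in[0,1]$,
\begin{equation}\label{eq:mean}
\E\,U_b\Big(\frac x{4mb}\Big)=\E\big[\one\{b_*=b\}\varphi(x)\big].
\end{equation}
For complex $|x|\le2$ we have $|s|\le1/2$. Therefore $|\hat M(s)|\ge2-e^{1/2}>1/3$, and the exponential series gives $|M(s)-\hat M(s)|\le|s|W$. So $\varphi$ is analytic on this disc, with
\[
|\varphi(x)|\le(1+3|s|W)^m\le\Lambda,\qquad\varphi'(0)=-G/(4b_*).
\]
By Cauchy's estimates, $\varphi$ is within $\Lambda2^{-r}$ of its Taylor polynomial of degree $r$ on $[0,1]$. Now~\eqref{eq:cheb} gives
\[
\Big|-4b_*\sum_i\alpha_i\varphi(x_i)-G\Big|\le8r^22^{-r}b_*\Lambda.
\]
With~\eqref{eq:mean} and~\eqref{eq:moments}, this proves the bias bound.

For the other two bounds let $\bar U_b=(2r^2)^{-1}\sum_i|\alpha_i|U_b(x_i/(4mb))$. Then $0\le\bar U_b\le17J$ by~\eqref{eq:bounded}, $\E\bar U_b\le\E[\one\{b_*=b\}\Lambda]$ by~\eqref{eq:mean}, and $|\Gamma|\le8r^2\sum_{b\le\bar b}b\bar U_b$. The levels are powers of two, so the range bound follows. For the same reason,
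\[
\Big(\sum_{b\le\bar b}b\bar U_b\Big)^2\le2\sum_{b\le\bar b}b\bar U_b\sum_{b'\le b}b'\bar U_{b'}\le68J\sum_{b\le\bar b}b^2\bar U_b.
\]
Taking expectations and using~\eqref{eq:moments} completes the proof of~\eqref{eq:three}.

\textit{Step 4: summing over clients.} Fix a power of two $t\in[1/N,8]$ and a number $x\ge1$. Apply Step 3 to client $k$ with $\bar b=t/p(k)$, and write $\Gamma^{(k)},G^{(k)},v_k,\mathcal E_k,\xi^{(k)}$ for the corresponding objects. Put
\[
I_k=\one\{p(k)b_k\le t\},\qquad a_k=p(k)b_kI_k,\qquad\sigma^2=\sum_kp(k)^2v_k=\sum_k\E a_k^2+\frac1N.
\]
Decompose $p(k)(G^{(k)}I_k-\Gamma^{(k)})=X_k+X_k'$, where $X_k'=p(k)G^{(k)}I_k\one_{\mathcal E_k}$.

Off $\mathcal E_k$ we have $|G^{(k)}|\le b_k$, so~\eqref{eq:three} gives $|X_k|\le CJr^2t$ and $\sum_k\E X_k^2\le CJr^4\sigma^2$. By~\eqref{eq:bad}, $|X_k'|\le p(k)\sqrt{20\xi^{(k)}/n_k}$. Hence $\sum_k(X_k'-\E X_k')$ is sub-Gaussian with variance proxy $C\sum_kp(k)^2/n_k=C/N$. By Cauchy--Schwarz and $2^r\ge\sqrt K$, the total bias is
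\[
\Big|\sum_k\E(X_k+X_k')\Big|\le Cr^22^{-r}\sqrt K\,\sigma\le Cr^2\sigma.
\]
Bernstein's inequality~\cite{blm} and the sub-Gaussian tail bound now show that, with probability at least $1-4e^{-x}$,
\begin{equation}\label{eq:fixedt}
\Big|\sum_kp(k)(G^{(k)}I_k-\Gamma^{(k)})\Big|\le Cr^2\big(\sigma\sqrt{Jx}+Jtx\big).
\end{equation}

It remains to replace $\sigma$ by an observed quantity. Since $a_k\le t$, we have $\E e^{-a_k^2/t^2}\le e^{-\E a_k^2/(2t^2)}$. By independence and Markov's inequality, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:observed}
\sigma^2\le2\sum_ka_k^2+2t^2x+1/N.
\end{equation}
There are at most $5\log_2N$ values of $t$, and $\hat t$ is one of them. With $x=u/J$, both~\eqref{eq:fixedt} and~\eqref{eq:observed} hold for all these values with probability at least $1-\delta$. At $t=\hat t$ every $I_k$ equals $1$, so the left side of~\eqref{eq:fixedt} is $|L-\tilde L|$. Finally, $\hat t\le2\max_ka_k$, $a_k^2\le84p(k)B_k/N$, and $B_k\ge1$. Substituting these bounds proves~\eqref{eq:main}.
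\end{proof}

For $m_k=\lfloor\sqrt{n_k}\rfloor$ we have $B_k\le\KL(Q_k\|P_k)+4$. The second term of~\eqref{eq:main} is at most $\sqrt u$ times the first. For fixed $J$, the error is therefore
\[
\sqrt{\frac{\sum_kp(k)\KL(Q_k\|P_k)+1}N}
\]
up to logarithms, which is the complexity term proposed in~\cite{zhao}.

Minimization enters only through~\eqref{eq:trace}. That inequality is a discrete counterpart of the disjointness of normal cones, which Nazarov~\cite{nazarov} used to bound Gaussian perimeters. Debiasing by polynomial approximation, as in Step 3, is classical in functional estimation~\cite{lepski}. The divergence enters only through~\eqref{eq:W}, so other measures of complexity gain the same factor $\sqrt K$.

\begin{corollary}[Other generalization bounds]\label{cor:other}
Suppose that the clients use $J$-minimizers that output deterministic classifiers, with the $0$--$1$ loss. Let $\kappa_k\ge0$ be a function of the training sample such that the local gap satisfies
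\[
\Prob\big\{n_k(G^{(k)})^2>\kappa_k+2\log(1/\delta)\big\}\le\delta\qquad\text{for all }\delta\in(0,1).
\]
Then Theorem~\ref{thm:main} holds with $\kappa_k$ in place of the divergence, both in the levels and in $B_k$. For a class of VC dimension $d_k\ge1$ one may take $\kappa_k=Cd_k$.
\end{corollary}

\begin{proof}
Here $W=(e-1)|G|$. The variable $\xi=(nG^2-\kappa_k)_+/3$ satisfies $\Prob\{\xi>x\}\le e^{-3x/2}$, so $\E e^\xi\le3$ and~\eqref{eq:W} holds. The last statement follows from the VC bound $C\sqrt{d_k/\nu_k}$ on the expected uniform deviation and the bounded differences inequality~\cite{blm}.
\end{proof}

\section{TiltCV: Compute and optimize the certificate}

Definition~\eqref{eq:U} involves $\binom nm$ refits, and sampling splits uniformly can have exponentially large variance. The following procedure, which we call TiltCV, samples the relevant split directly. Assume that $J=1$ and that on every input~\eqref{eq:obj} has a unique minimizer, which the rule returns. Gibbs posteriors have this property. Fix $b$ and $s>0$. For $s=0$, one uniformly random split suffices.

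\textbf{Phase 1 (Find a split).} Draw independent standard Gumbel variables $g_1,\dots,g_n$, and put
\[
\Psi(Q,V)=\rho_1(Q)+\sum_{i\notin V}\ell(Q,z_i)+\frac1s\sum_{i\in V}g_i.
\]
Minimize $\max_{|V|=m}\Psi(Q,V)$ over $Q$, and let $V^*$ be a maximizing set at the solution. The inner maximum selects the $m$ largest values of $g_i-s\ell(Q,z_i)$. The outer problem is convex whenever $\rho_1$ is.

\textbf{Phase 2 (Refit and weight).} Call $V$ \textit{stable} if it maximizes $\Psi(Q^V,\cdot)$. Compute $Q^{V^*}$. If $V^*$ is stable and $b(Q^{V^*})=b$, return $\hat U_b(s)=w_s(V^*)/\pi(V^*)$, where, with $y_i$ and $Y$ as in Step 1,
\[
\pi(V)=\int_0^\infty Ye^{-Yx}\prod_{i\in V}(1-e^{-y_ix})\,dx.
\]
Otherwise, or if Phase 1 has no solution, return $0$.

\begin{proposition}[Two optimizations per statistic]
We have $0\le\hat U_b(s)\le17$ and $\E[\hat U_b(s)\mid z_1,\dots,z_n]=U_b(s)$. Hence Theorem~\ref{thm:main} holds with $\hat U$ in place of $U$, and client $k$ solves $O(\log(2K)\log n_k)$ optimization problems.
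\end{proposition}

\begin{proof}
Condition on the sample. The set $V$ is stable exactly when it indexes the $m$ smallest of the independent exponential variables $e^{-g_i}/y_i$. This has probability $\pi(V)$. It is also the probability of obtaining $V$ by sampling without replacement with weights $y_i$~\cite{kool}, so $\pi(V)\ge m!\prod_{i\in V}y_i/(Y+m)^m$. The range bound follows from~\eqref{eq:weight}.

If $V$ is stable, then every $Q\ne Q^V$ satisfies
\[
\max_{V'}\Psi(Q,V')\ge\Psi(Q,V)>\Psi(Q^V,V)=\max_{V'}\Psi(Q^V,V').
\]
Thus Phase 1 finds $Q^V$, and $V^*=V$ almost surely. Each $V$ of level $b$ therefore contributes $\pi(V)\cdot w_s(V)/\pi(V)$ to the mean. Steps 3 and 4 use only the range and mean of $U_b(s)$ and independence across clients, all of which are preserved.
\end{proof}

\textbf{Link with learned priors.} The algorithm of~\cite{zhao} updates its priors from the data, which a bound for fixed priors does not cover. The certificate gives a valid way to learn them. Let $\Theta$ be a finite set of configurations fixed in advance, each assigning a prior and a $J$-minimizer to every client. For example, $\Theta$ may list all shared priors with a given description length.

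\begin{corollary}[The choice of priors]
With probability at least $1-\delta$, inequality~\eqref{eq:main} holds for all $\theta\in\Theta$ at once, with $u=J\log(25|\Theta|\log_2N/\delta)$. Suppose also that $n_k=n$, $m_k=\lfloor\sqrt n\rfloor$, all divergences are at most $B\ge1$, and $u\le K$. On the same event, a minimizer $\hat\theta$ of $\tilde L(\theta)$ satisfies
\[
L(\hat\theta)\le\min_{\theta\in\Theta}L(\theta)+C\log^2(2K)\sqrt{\frac{Bu}{Kn}}.
\]
\end{corollary}

\begin{proof}
Take a union bound, and use $L(\hat\theta)-\min_\theta L(\theta)\le2\max_\theta|L(\theta)-\tilde L(\theta)|$.
\end{proof}

The comparison is with the true risk of the best configuration. For fixed $n$ and $\Theta$, the excess tends to zero as $K$ grows.

\section{Evaluation of tightness}\label{sec:lower}

We now compare Theorem~\ref{thm:main} with arbitrary estimators of $L$, which may see all the data of all clients. Throughout, $n_k=n$, $m_k=m$ and $\nu=n-m$, and $m=0$ is allowed. We call an error $\omega$ \textit{unavoidable} if, for every estimator, there are $D_1,\dots,D_K$ under which it errs by at least $\omega$ with probability at least $1/4$.

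Both proofs use the standard two-prior argument. Suppose that two distributions over $(D_1,\dots,D_K)$ induce laws of the data within total variation $1/10$. Suppose also that, for some $x$, we have $L\ge x+\omega$ under one and $L\le x-\omega$ under the other, each with probability at least $9/10$. Then the two probabilities of an error of at least $\omega$ sum to at least $7/10$, so $\omega$ is unavoidable.

\subsection{The complexity term}

\begin{theorem}[Optimality of the rate]\label{thm:kl}
There are constants $B_0,K_0$ with the following property. Let $B_0\le B\le n$, $m\le n/B$ and $K\ge K_0$. There is a problem with $0$--$1$ loss and at most $e^B$ hypotheses such that, if the clients use the uniform prior and the Gibbs posterior $Q(h)\propto\exp(-\lambda\hat\E\ell(h,z))$ with any $\lambda\ge\sqrt{nB}$, then the error $c\sqrt{B/(Kn\log K)}$ is unavoidable.
\end{theorem}

\begin{proof}
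We use a sparse mixture near its detection boundary, as in~\cite{donoho}. Let $q$ be the mass function of $X\sim\mathrm{Bin}(\nu,\frac12)$. Put
\[
t=\lceil\nu/2+c_1\sqrt{B\nu}\rceil,\quad d=t-\nu/2,\quad a=\log\frac{t+1}{\nu-t},\quad H=\lceil1/\Prob\{X\ge t\}\rceil.
\]
Choose $c_1$ small and then $B_0$ large. Then $\sqrt\nu\le d\le\nu/10$, $a\asymp d/\nu\asymp\sqrt{B/n}$, $a\le1$ and $\lambda/\nu\ge2a$. For $t\le x\le t+\nu/d$ we have $q(x+1)/q(x)\ge e^{-Cd/\nu}$, so $\Prob\{X\ge t\}\ge cq(t)\nu/d$. Stirling's formula gives $q(t)\ge c\nu^{-1/2}e^{-Cd^2/\nu}$. These estimates and the log-concavity of $q$ yield
\begin{equation}\label{eq:binom}
\log H\le B,\qquad Hq(t)\le Ca,\qquad q(t+j)\le q(t)e^{-aj}\quad(j\in\mathbb Z).
\end{equation}

Let $z\in\{0,1\}^H$ have independent coordinates, and let $\ell(h,z)=1-z_h$. Under the null every coordinate is fair, so $L=1/2$. For the alternative, put
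\[
\eta=\frac{c_2}{\sqrt{K\log K}},\quad\epsilon=\frac1{\log(1/\eta)}\le\frac12,\quad\zeta=\frac{(1+\epsilon)a}2,\quad\gamma=\tanh\frac\zeta2,\quad w=\frac\eta{(1+\gamma)^t(1-\gamma)^{\nu-t}}.
\]
Independently for each client and each $h$, declare $h$ \textit{good} with probability $w/(1+w)$. A good coordinate has mean $(1+\gamma)/2$, and the others are fair.

\textit{The data laws are close.} For one coordinate of one client, let $X$ count its ones in the training sample. Its likelihood ratio is $(1+Z)/(1+w)$ with $Z=\eta e^{\zeta(X-t)}R$, where $R$ is the likelihood ratio of good against fair on the reserved examples. Under the null, $R$ is independent of $X$, $\E R=1$, $\E R^2=(1+\gamma^2)^m\le C$ and $\E Z=w$. Since $\sqrt{1+Z}\ge1+Z/2-\min(Z,Z^2)/2$ and $\sqrt{1+w}\le1+w/2$, the Hellinger affinity is at least $1-\E\min(Z,Z^2)/2$. By~\eqref{eq:binom},
\[
\E\min(Z,Z^2)\le Cq(t)\sum_{j\in\mathbb Z}e^{-aj}\min(\eta e^{\zeta j},\eta^2e^{2\zeta j})\le\frac{Cq(t)}{\epsilon a}\,\eta^{a/\zeta}\le\frac{C\eta^2\log(1/\eta)}H.
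\]
Here we summed the geometric series on either side of $j=\log(1/\eta)/\zeta$, whose decay rates are $\epsilon a$ and $a-\zeta\ge a/4$, and used $a/\zeta\ge2-2\epsilon$. Over all $KH$ independent coordinates, the affinity is at least $1-CK\eta^2\log(1/\eta)$. For small $c_2$ the total variation is thus at most $1/10$.

\textit{The risks differ.} Under the alternative, the counts $X_h$ of a client are independent and stochastically dominate $\mathrm{Bin}(\nu,\frac12)$. So some $X_h\ge t$ with probability at least $1-1/e$. Their mass function is at most $2q$ below $t$, and therefore
\[
\E\sum_he^{(\lambda/\nu)(X_h-t)}\one\{X_h<t\}\le2Hq(t)\sum_{j\ge1}e^{-aj}\le C.
\]
By Markov's inequality, $Q\{h:X_h\ge t\}\ge c$ with probability at least $1/2$. Given the counts, each such $h$ is good with probability at least $\eta/2$. Hence the IID variables $Q_k(\text{good})\in[0,1]$ have mean at least $c\eta$. For $K\ge K_0$, Chebyshev's inequality shows that with probability at least $9/10$,
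\[
L=\frac12-\frac\gamma{2K}\sum_kQ_k(\text{good})\le\frac12-c\gamma\eta.
\]
Since $\gamma\asymp\sqrt{B/n}$, the theorem follows.
\end{proof}

\subsection{Different reserve sizes}

\begin{theorem}[Necessity of the reserve]\label{thm:reserve}
Let $K\ge K_0$. There are problems with two hypotheses, $0$--$1$ loss and $\KL(Q_k\|P_k)=\log2$ for which the following hold.
\begin{enumerate}
\item[(a)] If $0\le m\le c\sqrt n$, then for some $2$-minimizer the error $c\min\{n^{-1/2},(m\sqrt K)^{-1}\}$ is unavoidable.
\item[(b)] If $1\le m\le cn^{1/6}$, $\nu$ is even and $K\ge n^{3/2}$, then for some exact empirical risk minimizer the error $cn^{-1/4}m^{-3/2}K^{-1/2}$ is unavoidable.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct two priors, indexed by $s=\pm1$, under which the clients are IID. A client draws a fair sign $\sigma$. Its labels $y\in\{\pm1\}$ have mean $\gamma\sigma$, where $\gamma=1/(10\sqrt n)$. The hypotheses are $h=\pm1$ with loss $\one\{y\ne h\}$, so the risk is $(1-\gamma\sigma h)/2$ and $\operatorname{Var}L\le\gamma^2/K$. Given labels with sum $T$, the posterior mean of $\sigma$ is $\tanh(aT)$, where $a=\operatorname{artanh}\gamma$.

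(a) Partition the integers into windows of $2m+1$ consecutive values. Let $t_j$ be the left endpoint of window $j$, and let $j(T)$ be the window containing $T$. Given $\sigma$, draw independent signs $F_j$ with
\[
\E[F_j\mid\sigma]=s\epsilon\,(\sigma-\tanh(at_j))/4,
\]
where $\epsilon\in(0,1]$ is chosen below.

We hide these signs in the examples by additive secret sharing~\cite{ito}. Let $\Omega=\{1,\dots,n^2\}\times\{\pm1\}$ be the set of pairs of an identifier and a label. For each $\nu$-element set $A\subset\Omega$ with label sum $T_A$, independently draw signs $(e_{A,o})_{o\in A}$, uniformly subject to having product $F_{j(T_A)}$. With all these signs fixed, the client's distribution draws a uniform identifier and an independent label, and outputs their pair $o$ together with $(e_{A,o})_{A\ni o}$.

If the training identifiers are distinct, the rule multiplies the shares belonging to its training set $A$ and outputs $h=F_{j(T_A)}$. Otherwise it outputs $+1$. This is a $2$-minimizer, with each penalty finite at only one of the two point masses. The identifiers are distinct with probability at least $1/2$, and
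\[
\E|\tanh(at_{j(T_A)})|\le a(\sqrt n+n\gamma+2m)\le1/2.
\]
It follows that $s\,\E[\sigma h]\ge\epsilon/16$. The two means of $L$ therefore differ by at least $\gamma\epsilon/16$.

Now condition on all $n$ identifiers and labels of a client, whose law does not depend on $s$, and let $T$ be the label sum. The observed shares of a set $A$ not contained in the sample are independent fair signs. Every $A$ contained in the sample has $|T_A-T|\le m$. So the data can be generated, in the same way for both values of $s$, from the signs $F_j$ of the at most two windows that meet $[T-m,T+m]$. These signs have conditional means
\[
s\epsilon\,(\tanh(aT)-\tanh(at_j))/4,
\]
of absolute value at most $\epsilon am$. If there are two of them, the mean of their product does not depend on $s$. Every outcome has probability at least $1/16$. Hence the $\chi^2$ divergence between the two laws of one client's data, and with it the KL divergence, is at most $C\epsilon^2m^2/n$.

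Take $\epsilon=\min\{1,c_3\sqrt n/(m\sqrt K)\}$ with $c_3$ small. By Pinsker's inequality, the total variation for all $K$ clients is at most $1/10$. If $K_0$ is large and $m/\sqrt n$ is small, then $\epsilon\sqrt K$ is large. Chebyshev's inequality then separates the two values of $L$ by $c\gamma\epsilon$, which proves (a).

(b) Use a single sign $F$ with $\E[F\mid\sigma]=s\epsilon\sigma/4$, and share it only among the sets $A$ with $T_A=0$. The rule outputs the majority label. At a tie it outputs $F$ if the identifiers are distinct, and $+1$ otherwise. This is an exact empirical risk minimizer. A tie has probability at least $c/\sqrt n$, so the means of $L$ differ by at least $c\epsilon/n$.

The full sample reveals $F$ only if $|T|\le m$, which has probability at most $Cm/\sqrt n$. The computation in (a) now bounds the divergence per client by $C\epsilon^2m^3n^{-3/2}$. Take $\epsilon=c_3n^{3/4}m^{-3/2}K^{-1/2}\le1$. The data laws are again within $1/10$. The difference of the means is at least $cn^{1/4}m^{-3/2}$ times $\gamma/\sqrt K$, and this factor is large when $m/n^{1/6}$ is small. Chebyshev's inequality completes the proof.
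\end{proof}

Theorems~\ref{thm:main}--\ref{thm:reserve} determine the minimax error for $2$-minimizers with divergences at most $B$. For $B_0\le B\le n$, $1\le m\le\min\{\sqrt n,n/B\}$ and $K\ge\max\{K_0,n/m^2\}$, it is
\[
\frac1{\sqrt K}\Big(\sqrt{\frac Bn}+\frac1m\Big)
\]
up to logarithmic factors. With no reserve, part (a) shows that no estimator is guaranteed to benefit from additional clients. For a single minimizer of bounded complexity, part (b) shows that a polynomially large reserve is still necessary. In that case the best exponent lies between $1/6$ and $1/2$, and we have not determined it.

\end{document}
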